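# Respondent-Driven Sampling without a Clock: Estimating Prevalence from Recruitment Order in a Multitype Model with Homophily

Claude

*Autonomous unpublished manuscript*

## Abstract

Respondent-driven sampling (RDS) reaches the groups of a hidden population at unequal and unknown rates. Berchenko, Rosenblatt and Frost correct the resulting bias by means of recruitment times, assuming known recruiting effort and no homophily. We determine what can be learned without the times. Our model has a fixed number of observed classes and an unknown rate for each recruiter–recruit pair of classes. Class frequencies and transition probabilities are bounded away from zero, and effort may vary arbitrarily over time.

Suppose that $n$ people are sampled from a population of unknown size $N$. An explicit estimator of prevalence has error $O(N^2/n^{5/2})$ if there is no homophily. The same holds with homophily if the class transitions are reversible and the recruitment forest is generated without regard to class and has bounded design effect. If instead the investigator can choose the recruiter's class during an initial part of the survey, homophily of strength $\lambda$ improves the rate to $N/\{n^{3/2}(\lambda+n/N)\}$. For sampling fractions below a fixed constant both rates, capped at one, are minimax, the second among all designs. The corresponding sample-size thresholds are $N^{4/5}$ and, for fixed $\lambda>0$, $N^{2/3}$.

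Finally, we let unobserved propensities differ by a factor of up to $R$ within each class. With the sampling fraction bounded away from zero, some design estimates prevalence uniformly consistently if and only if $R<2$. If homophily is also bounded away from zero, choosing the recruiter's class succeeds for every finite $R$.

## 1 Introduction

Populations at high risk of HIV, such as people who inject drugs, rarely have a sampling frame. In respondent-driven sampling (Heckathorn, 1997) a few seeds receive coupons with which to recruit their peers, and each recruit receives coupons in turn. The method produces samples efficiently, but some groups enter them faster than others.

Standard corrections take the relative rates as known, usually as proportional to reported degree (Volz and Heckathorn, 2008; Aronow and Crawford, 2015). Estimators that account for sampling without replacement and for homophily also require the population size (Gile, 2011; Fellows, 2019, 2026). Corrections for differential recruitment draw on further information about each respondent's contacts (Beaudry and Gile, 2020; see also Reinoso et al., 2026). Guntuboyina, Barbour and Heimer (2012) show that degrees alone need not determine inclusion probabilities.

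Berchenko, Rosenblatt and Frost (2013), henceforth BRF, leave both the rates and the population size unknown. They argue that the order of recruitment cannot then identify the composition of the population, and they turn to the recruitment times. For a counting-process model they obtain root-$n$ asymptotics at a fixed sampling fraction.

Relying on the clock has a cost, because any unrecorded fall in effort is read as exhaustion of the population. In the survey that BRF analyze, the pace was altered by a change of protocol and by a university vacation. Their model also excludes homophily, which they propose as a subject for future work.

We show that the clock is not needed for prevalence. If two classes are recruited at different per-capita rates, the faster class is depleted first. The composition of successive recruits then drifts, and the shape of the drift reveals the class sizes. If the rates are equal there is no drift, but there is also no bias to remove.

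There are two difficulties. The first is to pass through nearly equal rates, where the bias and the information vanish together. The second is that homophily feeds the drift back into itself and could disguise its shape. We resolve both, and we obtain matching lower bounds.

Section 2 gives the model, the estimator and the theorems. Section 3 discusses their scope. The longer proofs are in the Appendix.

## 2 Results

### 2.1 Problem Setup

We assume the following.

**(M1)** Apart from the seeds, the population consists of $K\ge2$ classes of unknown sizes $\vec N=(N_1,\dots,N_K)$. We write $N=\sum_kN_k$ and $f_k=N_k/N$. Disease status is part of the class label, so the prevalence is $H=\sum_{k\in\mathcal K}f_k$ for a nonempty proper subset $\mathcal K$ of the classes.

**(M2)** Sampling is without replacement. Recruit $i$ has class $X_i$. Its recruiter $p(i)$ is a seed or an earlier recruit, and has class $Z_i$. The number of recruits of class $k$ before recruit $i$ is $n_k(i)$.

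**(M3)** There are unknown rates $w_{jk}>0$ such that, given the past and the identity of a recruiter of class $j$, recruit $i$ has class $k$ with probability
$$P_i(j,k)=\frac{w_{jk}\,(N_k-n_k(i))}{\sum_l w_{jl}\,(N_l-n_l(i))}.\tag{1}$$

**(M4)** We observe the classes of the seeds and $(p(i),X_i)_{i\le n}$, where $n\le N$. No times are observed.

Condition (M3) holds whenever a participant $v$ of class $j$ recruits each remaining member of class $k$ with intensity $\alpha_v(t)w_{jk}$. The effort $\alpha_v(t)\ge0$ may be any predictable process and need not be observed. It can describe coupon limits, fatigue, opening hours and holidays. The BRF model is the case in which $w_{jk}$ does not depend on $j$ and $\sum_v\alpha_v(t)$ is known.

Write $P=P_1$ for the initial transition matrix, and let $s_k(i)=1-n_k(i)/N_k$. Then
$$P_i(j,k)=\frac{P_{jk}\,s_k(i)}{(Ps(i))_j}.\tag{2}$$
Let $\pi$ be the stationary distribution of $P$. We measure homophily by $\lambda$, the norm of $P$ on the mean-zero functions in $L^2(\pi)$. Thus $\lambda=0$ exactly when the recruiter's class has no influence. For reversible $P$, $\lambda$ is the second largest absolute eigenvalue.

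**Relation to other domains.** The order of a size-biased sample is known to carry information on population size when the weights are known (Bickel, Nair and Wang, 1992; Gordon, 1993; Handcock, Gile and Mar, 2014). Crawford, Wu and Heimer (2018) estimate the size from times, degrees and a random graph model.

Closer to our approach is the change-in-ratio method of wildlife statistics (Kelker, 1940). Udevitz and Pollock (1991) showed that three samples, separated by known removals, allow estimation of class sizes under unknown but constant relative catchability. We borrow this idea. It requires removals that change the composition of the population sufficiently. In RDS the sample is its own removal, and it may change the composition arbitrarily little. To our knowledge, the uniform rates, the role of homophily and the factor-two threshold below are new.

**Short summary of the main results.** Put
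$$\Psi_\lambda(n,N)=\frac{N}{n^{3/2}(\lambda+n/N)},\qquad\text{so that}\qquad \Psi_0(n,N)=\frac{N^2}{n^{5/2}}.\tag{3}$$
With class frequencies and transition probabilities bounded away from zero, we prove the following.

1. An ordinary survey attains the rate $\Psi_0$ if there is no homophily. It also does so if $P$ is reversible and the forest is class-blind with bounded design effect (Theorem 1).
2. A survey in which the classes take turns to recruit attains $\Psi_\lambda$ (Theorem 2).
3. Both rates are minimax for sampling fractions below $1/(4K)$. With homophily, an unfavorable class-dependent choice of recruiters can make consistent estimation impossible (Theorem 3).
4. With the sampling fraction bounded away from zero, hidden propensities can always be tolerated by a suitable design if and only if they vary by less than a factor of two within classes (Theorem 4).

### 2.2 The Estimator

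Throughout, $|\cdot|$ denotes the $\ell^1$ norm of a vector or matrix. Let $\varepsilon>0$ be a known lower bound on the class frequencies. A *candidate* is an integer vector $\nu$ with $\nu_k\ge n_k(n+1)$ and $\nu_k\ge\varepsilon|\nu|$ for all $k$. The true vector $\vec N$ is a candidate.

For an interval $J\subseteq\{1,\dots,n\}$, a recruiter class $j$ and classes $k\ne l$, define
$$U^J_{jkl}(\nu)=\frac1n\sum_{i\in J}1\{Z_i=j,\ X_i=k\}\Big(1-\frac{n_l(i)}{\nu_l}\Big).\tag{4}$$
The cross-weighting is of the type used by Mantel and Haenszel (1959). At the true class sizes, $U^J_{jkl}/U^J_{jlk}$ estimates $P_{jk}/P_{jl}$ in every interval. We measure the disagreement between intervals by
$$Q(\nu)=\max_{j,\ k\ne l,\ J,\ J'}\big|U^J_{jkl}(\nu)\,U^{J'}_{jlk}(\nu)-U^J_{jlk}(\nu)\,U^{J'}_{jkl}(\nu)\big|,\tag{5}$$
and we set
$$\hat\nu\in\arg\min_{\nu\text{ a candidate}}\ |\nu|\,\big(Q(\nu)+n^{-1/2}\big),\qquad \hat N=|\hat\nu|,\qquad \hat f=\hat\nu/\hat N.\tag{6}$$
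The minimum exists because the objective tends to infinity with $|\nu|$. The factor $|\nu|$ favors small populations. This matters when there is no drift, since a very large population of any composition then fits the data.

The prevalence estimate is $\hat H=\sum_{k\in\mathcal K}\hat f_k$, and $|\hat H-H|\le|\hat f-f|$.

**Lemma 1.** *Under (M1–4), however the recruiters arise,*
$$\Pr\big(\sqrt n\,Q(\vec N)>z\big)\le 2K^3e^{-z^2/8}\qquad(z>0).$$

*Proof.* By (2), the compensator of (4) is
$$\bar U^J_{jkl}(\nu)=\frac{P_{jk}}n\sum_{i\in J}1\{Z_i=j\}\frac{s_k(i)}{(Ps(i))_j}\Big(1-\frac{n_l(i)}{\nu_l}\Big).\tag{7}$$
For $\nu=\vec N$ the sum is symmetric in $k$ and $l$. Hence every determinant in (5) vanishes when $U$ is replaced by $\bar U$.

By the maximal Azuma–Hoeffding inequality, all the differences $|U^J-\bar U^J|$ are at most $2t$, except with probability $2K^3e^{-2nt^2}$. Also $U^J_{jkl}+U^J_{jlk}\le1$, and the same holds for $\bar U$. Replacing the two rows of a determinant one at a time gives $Q(\vec N)\le4t$. ∎

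### 2.3 Asymptotic Analysis

#### 2.3.1 Technical preliminaries

We use the following conditions, as indicated in each result.

**(T1)** $f_k\ge\varepsilon$ and $P_{jk}\ge\varepsilon$ for all $j,k$.

**(T2)** The forest is *class-blind*: the map $p$ is fixed before the classes of the recruits are generated. If it is random, we condition on it.

**(T3)** $P$ is reversible.

Conditions (T2–3) are those of the usual tree-indexed Markov model of RDS (Rohe, 2019). Condition (T3) always holds for $K=2$. It also holds if $w_{jk}$ is the product of a recruiter effect, a recruit effect and a symmetric term.

Constants $c,C$, and those in $O(\cdot)$, depend only on $K$ and $\varepsilon$. We write $\operatorname{osc}x=\max_kx_k-\min_kx_k$.

Under (T1), $\pi_k\ge\varepsilon$. The inequality $P_{jk}\ge\varepsilon\pi_k$ gives $\lambda\le1-\varepsilon$. Put $\bar\lambda=\max(\lambda,\varepsilon)$, which is also at most $1-\varepsilon$. Equivalence of norms gives
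$$c\lambda\le\max_{j,k}\Big|\frac{P_{jk}}{\pi_k}-1\Big|\le C\lambda,\qquad |\eta P^d|\le C\bar\lambda^d|\eta|\quad\text{for row vectors }\eta\text{ with sum }0.\tag{8}$$

Merge the seeds into a single root, and let $\operatorname{dist}$ be distance in the resulting tree. Following Rohe (2019), define
$$G=\frac1{n^2}\sum_{i,i'=1}^n\bar\lambda^{\operatorname{dist}(i,i')}.\tag{9}$$
We call $nG\ge1$ the *design effect* of the forest.

Let $M$ be the largest absolute deviation from its compensator, over all $J,j,k,l$, of either of the sums
$$\frac1n\sum_{i\in J}1\{Z_i=j,X_i=k\},\qquad \frac1n\sum_{i\in J}1\{Z_i=j,X_i=k\}\frac{n_l(i)}n.$$
As in Lemma 1, the variable $\Gamma=1+\sqrt nM$ satisfies $E\Gamma^4\le C$. Every candidate has $n/\nu_l\le1/\varepsilon$. Therefore $|U(\nu)-\bar U(\nu)|\le CM$ for all candidates simultaneously, and $Q(\vec N)\le CM$.

Put $\Delta(\nu)=Q(\nu)+M$, which is at most $\Gamma\,(Q(\nu)+n^{-1/2})$. Comparing $\hat\nu$ with $\vec N$ in (6) gives
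$$\frac{\hat N}N\le C\Gamma,\qquad \frac{\hat N}{N}\,\Delta(\hat\nu)\le\frac{C\Gamma^2}{\sqrt n}.\tag{10}$$

#### 2.3.2 The depletion path and its curvature

The upper bounds use only the first $m$ recruits, where $m/n$ is below a sufficiently small constant. For $i\le m$, put
$$\rho=\frac mN,\quad t_i=\frac{i-1}m,\quad u_k=\frac{m\pi_k}{N_k},\quad x_k(i)=\frac{n_k(i)}{m\pi_k},\quad y_k(i)=\frac{x_k(i)}{s_k(i)}.$$
Thus $s_k=1-u_kx_k$. Let $\bar u=\sum_k\pi_ku_k$, $u^\circ=u-\bar u\mathbf 1$ and $\sigma=\|u^\circ\|_{L^2(\pi)}$. The number $\sigma$ measures how unequally the classes are depleted. We have $c\rho\le u_k\le C\rho$ and $\sigma\le C\rho$.

For a candidate $\nu$, put
$$g_k=u_k\Big(1-\frac{N_k}{\nu_k}\Big),\qquad\text{so that}\qquad 1-\frac{n_k(i)}{\nu_k}=s_k(i)\,\big(1+g_ky_k(i)\big).\tag{11}$$
Write $\gamma=\max_k|g_k|$. Then
$$\gamma\le C\rho\max(1,N/|\nu|)\le Cm/n.$$
In particular, we may assume $s_k(i)\ge1/2$ and $|g_ky_k(i)|\le1/3$ for $i\le m$.

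**Lemma 2.** *Assume (M1–4) and (T1). Fix $j$ and $k\ne l$. Let $\bar y^J$ denote the average of $y(i)$ over $i\in J$ with weights $1\{Z_i=j\}s_k(i)s_l(i)/(Ps(i))_j$. Suppose that the intervals $J_0,J\subseteq\{1,\dots,m\}$ each contain at least $\alpha m$ indices with $Z_i=j$. Then every candidate satisfies*
$$\big|g_l(\bar y^J_l-\bar y_l^{J_0})-r\,g_k(\bar y^J_k-\bar y^{J_0}_k)\big|\le C\Big(\frac n{\alpha m}\Big)^2\Delta(\nu),\qquad r=\frac{1+g_l\bar y_l^{J_0}}{1+g_k\bar y_k^{J_0}}\in[\tfrac12,2].\tag{12}$$

*Proof.* Let $nW^J$ be the total weight of $J$, so that $W^J,W^{J_0}\ge\alpha m/(4n)$. By (7) and (11),
$$\bar U^J_{jkl}=P_{jk}W^J(1+g_l\bar y^J_l).$$
The determinant of the compensators for $J$ and $J_0$ is therefore $P_{jk}P_{jl}W^JW^{J_0}(1+g_k\bar y_k^{J_0})$ times the expression inside the absolute value in (12). This determinant is at most $Q(\nu)+CM$ in absolute value. ∎

Thus a false candidate can fit only if the path $y$ is nearly straight. The next lemma shows that a class-blind survey bends the path by an amount proportional to $\sigma$.

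**Lemma 3.** *Assume (M1–4) and (T1–3). There are deterministic vectors $\chi(i)$ and a random variable $\xi\ge m^{-1/2}$, with $E\xi^2\le C(n/m)^2G$, such that for all $i,i'\le m$,*
$$y(i)=\frac{t_i}{1-\bar ut_i}\,\mathbf 1+\chi(i)+O(\rho\sigma+\xi),\tag{13}$$
$$|\chi(i)|\le C\sigma t_i^2,\qquad|\chi(i)-\chi(i')|\le C\sigma|t_i-t_{i'}|,\qquad\operatorname{osc}\chi(i)\ge\tfrac12(1-\lambda)\,\sigma t_i^2.\tag{14}$$
*Moreover, every interval $J\subseteq\{1,\dots,m\}$ contains $\pi_1\,\#J+O(m(\sigma+\xi))$ indices with $Z_i=1$.*

The proof is in the Appendix. Its main point is that homophily amplifies the drift by a factor of at most $1+\lambda$, along every lineage of every forest. A factor of $2$ would be needed to straighten the path.

#### 2.3.3 Minimax rates

**Theorem 1 (Ordinary Surveys).** *Assume (M1–4) and (T1).*

*(a) Suppose $\lambda=0$, and compute (6) with every $Z_i$ recoded as $1$. Then, however the recruiters arise,*
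$$E|\hat f-f|\le C\,\frac{N^2}{n^{5/2}}.$$

*(b) For any $\lambda$, if (T2–3) hold, then*
$$E|\hat f-f|\le C\Big(\frac{N^2}{n^{5/2}}+\frac Nn\sqrt G\Big).$$

Part (a) includes the BRF model, subject to (T1). At a fixed sampling fraction it recovers their root-$n$ rate without any times. No separation between the class rates is assumed.

**Remark 1.** Suppose there are $s_0$ seeds and nobody recruits more than $q$ people. If $q\bar\lambda^2<1$, then
$$nG\le s_0\,(1-\bar\lambda\sqrt q)^{-2}.$$
This is the subcritical regime of Rohe (2019). To check the bound, let $D_d(a)$ be the number of recruits $d$ generations below vertex $a$. Then $D_d(a)\le s_0q^d$ and $\sum_aD_d(a)\le n$. Apply Minkowski's inequality to $n^2G\le\sum_a\big(\sum_d\bar\lambda^dD_d(a)\big)^2$.

For bounded $q$ and $s_0$, balls of fixed radius have bounded size, so $G\to0$ even if $q\bar\lambda^2\ge1$. Part (b) then gives consistency at every fixed sampling fraction.

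A *design* is a rule that selects $p(i)$ from the data so far, possibly at random, without depending on the unknown parameters. From now on the seeds are assumed to include every class.

The *steered design* divides the first $m=K\lfloor\tau n/K\rfloor$ interviews into $K$ equal blocks. In block $j$, only participants of class $j$ recruit. Here $\tau\le\varepsilon/2$ is a small constant depending only on $K$ and $\varepsilon$. The rest of the survey is unrestricted. The design presumes that enough coupons can be issued to each class to fill its block.

**Theorem 2 (Steered Surveys).** *Assume (M1–4) and (T1). Under the steered design,*
$$E|\hat f-f|\le C\,\Psi_\lambda(n,N).$$
*If $\lambda\ge n/N$, then also $E|\hat N/N-1|\le C\,\Psi_\lambda(n,N)$.*

Neither the design nor the estimator uses $\lambda$ or $N$. Reversibility is not required, and there is no design-effect term.

**Remark 2.** By Lemma 1, the candidates with $\sqrt n\,Q(\nu)\le\sqrt{8\log(2K^3/\alpha)}$ form a confidence set of level $1-\alpha$, however the recruiters arise. The proofs of Theorems 1 and 2 treat all candidates simultaneously. Their bounds therefore apply to the worst member of this set with $|\nu|\le AN$, with constants that depend also on $A$ and $\alpha$.

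For the lower bounds, let $\Theta(N_*,\lambda)$ consist of the parameters that satisfy (T1) and (T3), have homophily exactly $\lambda$, and have $N_*/2\le N\le2N_*$. For a given design, write
$$\mathcal R=\inf_{\tilde H}\ \sup_{\Theta(N_*,\lambda)}E|\tilde H-H|,$$
where $\tilde H$ ranges over all estimators based on (M4).

**Theorem 3 (Lower Bounds).** *Let $\varepsilon\le1/(4K)$, $0\le\lambda\le1-K\varepsilon$ and $n_0\le n\le N_*/(4K)$, where $n_0$ is a sufficiently large constant.*

*(a) For every design, $\mathcal R\ge c\min\{1,\Psi_\lambda(n,N_*)\}$.*

*(b) For every fixed forest, $\mathcal R\ge c\min\{1,\Psi_{\sqrt G}(n,N_*)\}$.*

*(c) If $K=2$ and $\lambda\ge Cn/N_*$ for a sufficiently large constant $C$, there is a design for which $\mathcal R\ge c$.*

Part (c) shows that (T2) cannot simply be dropped from Theorem 1(b). Combining the three theorems gives the following.

**Corollary (Sample-Size Thresholds).** *Assume the conditions of Theorem 3, with $\lambda$ fixed.*

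*(a) On class-blind forests with bounded design effect, the minimax risk has order $\min\{1,N_*^2/n^{5/2}\}$. It tends to zero if and only if $n/N_*^{4/5}\to\infty$.*

*(b) Under the best design, the minimax risk has order $\min\{1,\Psi_\lambda(n,N_*)\}$. For $\lambda>0$, it tends to zero if and only if $n/N_*^{2/3}\to\infty$.*

#### 2.3.4 Unobserved heterogeneity

Members of an observed class need not be equally easy to recruit. Such heterogeneity is a familiar obstacle in capture–recapture (Link, 2003). We replace (M3) by the following.

**(M3′)** Each person $v$ has an unobserved propensity $\theta_v\in[1,R]$. A recruiter of class $j$ selects an unrecruited person $v$ of class $k$ with probability proportional to $w_{jk}\theta_v$.

The propensities are arbitrary numbers, and their distribution may differ between classes. Fix $\varepsilon\le1/(4K)$. Let $\mathcal U_n(R)$ be the set of such populations with $w_{jk}\in[\varepsilon,1]$, $f_k\ge\varepsilon$ and $n\le N\le n/\varepsilon$.

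**Theorem 4 (A Threshold at Two).** *Let $n\to\infty$ with $K$, $\varepsilon$ and $R$ fixed.*

*(a) If $R<2$, there is an estimator of $f$ that is uniformly consistent over $\mathcal U_n(R)$ under the steered design. Over the populations whose rows $w_{j\cdot}$ are proportional, it is uniformly consistent however the recruiters arise.*

*(b) If $R\ge2$, then for all designs and estimators,*
$$\liminf_{n\to\infty}\ \sup_{\mathcal U_n(R)}E|\tilde H-H|\ge\frac1{20}.$$
*This holds even if all $w_{jk}$ are known to equal $1$.*

*(c) Let $R$ be any finite number. Under the steered design, $\vec N/n$, and hence $f$, can be estimated uniformly consistently over the populations in $\mathcal U_n(R)$ with*
$$\max_{j,j',k,l}|w_{jk}w_{j'l}-w_{jl}w_{j'k}|\ge\varepsilon.$$

For example, let the two classes be the infected and the uninfected, with no homophily. By (a), the sequence of test results in order of arrival is enough to estimate prevalence if propensities vary by less than a factor of two within each class. No degrees or other covariates are needed.

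## 3 Discussion

BRF's claim that recruitment order does not identify the composition of a population is correct for small samples, and the Corollary says how small. In an ordinary survey satisfying its conditions, uniformly consistent estimation becomes possible exactly when $n$ is of larger order than $N^{4/5}$. This includes the fixed sampling fractions of their asymptotic theory. The resulting estimator is unaffected by any increasing change of the time scale.

The effect of homophily depends on who recruits. For a fixed $\lambda>0$, class-blind recruitment with bounded design effect leaves the threshold at $N^{4/5}$. An unfavorable choice of recruiters can destroy consistency. A planned change of recruiter class puts a corner in the depletion path, which lowers the threshold to $N^{2/3}$. At a fixed sampling fraction, the corner also removes the restriction $R<2$.

These results concern a well-mixed model with a fixed number of classes. They allow arbitrary changes in overall effort, but not changes over time in the relative willingness of the classes to take part. We have not optimized the constants, and we report no simulations.

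### 3.1 Future Research

We do not know whether the term $(N/n)\sqrt G$ in Theorem 1 is needed when it dominates the bound. Nor do we know whether reversibility can be removed for every class-blind forest. Theorem 3(c) uses an artificial rule, so it would be useful to learn which realistic forms of class-dependent activity preserve the curvature in Lemma 3. Finally, Theorem 4 rests on analytic continuation and gives no rate of convergence.

## 4 Appendix

### Proof of Lemma 3

Let $e_v$ be the row vector indicating the class of participant $v$. The vectors $\zeta_i=e_i-e_{p(i)}P_i$ are bounded martingale differences. For seeds, set $\eta_v=e_v-\pi$ and $\delta_v=0$. For recruits, set
$$\eta_i=\eta_{p(i)}P+\zeta_i,\qquad\delta_i=\delta_{p(i)}P+e_{p(i)}(P_i-P).\tag{15}$$
By induction, $e_v=\pi+\eta_v+\delta_v$. All terms in (15) have coordinate sum zero. Hence (8) gives
$$|\eta_v|\le C,\qquad|\delta_i|\le C\max_{a\le i}|P_a-P|.$$

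*Step 1: the noise.* Write $p^d(i)$ for the $d$th ancestor of $i$. For deterministic $z_i\in[0,1]$ that vanish when this ancestor does not exist, put
$$\mathcal S_d(z)=\max_{\ell\le m}\Big|\frac1m\sum_{i\le\ell}z_i\,\eta_{p^d(i)}\Big|.$$
We claim that
$$\bar\lambda^d\,\big(E\,\mathcal S_d(z)^2\big)^{1/2}\le C\,\frac nm\sqrt G.\tag{16}$$

For a vertex $a$ and an interval $J$, let $c_a(J)$ be the sum of $\bar\lambda^{\operatorname{dist}(a,i)}$ over those $i\in J$ that equal or descend from $a$. Put $\Sigma(J)=\sum_ac_a(J)^2$, including the root in the sum.

Expand (15) along ancestors. Then $\bar\lambda^d\sum_{i\in J}z_i\eta_{p^d(i)}$ is the sum of two parts. The first comes from the seeds and is bounded by $Cc_{\rm root}(J)$. The second is a martingale whose $a$th increment is bounded by $Cc_a(J)$; here we use (T2). By the Azuma–Hoeffding inequality, the fourth moment of the sum is at most $C\,\Sigma(J)^2$.

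The function $\Sigma$ is superadditive on adjacent intervals. Summing over the common ancestors of each pair $i,i'$ gives
$$\Sigma(\{1,\dots,m\})\le\frac{n^2G}{1-\bar\lambda^2}.$$

We now use the maximal inequality of Móricz (1976). It states that if the sums $S_J$ of a sequence of random variables over intervals satisfy $ES_J^4\le\Sigma(J)^2$, with $\Sigma$ nonnegative and superadditive, then $E\max_{\ell\le m}S_{\{1,\dots,\ell\}}^4$ is at most an absolute constant times $\Sigma(\{1,\dots,m\})^2$. Applied to each coordinate, it proves (16).

Adopt the convention that $t_{p^d(i)}=0$ unless $p^d(i)$ is a recruit. Let $\xi_d=\mathcal S_{d+1}(z)$ with $z_i=t_{p^d(i)}$, and define
$$\xi=m^{-1/2}+\mathcal S_0(1)+\mathcal S_1(1)+\sum_{d\ge0}\bar\lambda^{3d/2}\xi_d.$$
Since $\varepsilon\le\bar\lambda\le1-\varepsilon$ and $G\ge1/n$, (16) gives $E\xi^2\le C(n/m)^2G$.

*Step 2: a first bound.* For a vector $b$, define the matrix
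$$\mathcal A[b]_{jk}=P_{jk}\big(b_k-(Pb)_j\big).$$
Its rows sum to zero, and it vanishes when $b$ is constant. Writing $\circ$ for the coordinatewise product, (2) gives
$$P_i(j,k)-P_{jk}=-\frac{\mathcal A[u\circ x(i)]_{jk}}{(Ps(i))_j}.\tag{17}$$

Let $D=\max_{i\le m}|x(i)-t_i\mathbf 1|$. By (17), both $|P_i-P|$ and $|\delta_i|$ are at most $C(\sigma+\rho D)$. Since
$$x_k(i)-t_i=\frac1{m\pi_k}\sum_{i'<i}(\eta_{i'}+\delta_{i'})_k,$$
we obtain $D\le C(\xi+\sigma+\rho D)$. For small $\rho$, it follows that $D$ and $\max_i|\delta_i|$ are $O(\sigma+\xi)$.

Summing $e_{p(i)}=\pi+\eta_{p(i)}+\delta_{p(i)}$ over $i\in J$ now proves the last assertion of the lemma.

*Step 3: the drift.* We have $(Ps(i))_j=1+O(\rho)$ and $|\mathcal A[u]|\le C\sigma\le C\rho$. Hence (17) and Step 2 give
$$e_{p(i)}(P_i-P)=-t_i\,(\pi+\eta_{p(i)})\,\mathcal A[u]+O(\rho\sigma+\xi),$$
where the error has coordinate sum zero. Insert this into (15), expand along ancestors, sum over an initial interval, and divide by $m$.

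By (8), the errors contribute $O(\rho\sigma+\xi)$. The terms containing $\eta$ contribute at most
$$C\sum_{d\ge0}\sigma\bar\lambda^d\xi_d\le C\sum_{d\ge0}\big(\bar\lambda^{d/2}\sigma^2+\bar\lambda^{3d/2}\xi_d^2\big)\le C(\rho\sigma+\xi),$$
because $\xi_d\le C$. For the remaining terms, reversibility gives
$$(\pi\mathcal A[u]P^d)_k=\pi_k\,\big(P^d(I-P^2)u^\circ\big)_k.$$
Therefore
$$x(i)=t_i\mathbf 1-\frac1m\sum_{i'<i}V_{i'}+O(\rho\sigma+\xi),\qquad V_i=\sum_{d\ge0}t_{p^d(i)}\,P^d(I-P^2)u^\circ.\tag{18}$$

*Step 4: the curvature.* Apply the mean value theorem to $y_k=x_k/(1-u_kx_k)$, first in $x_k$ and then in $u_k$:
$$y_k(i)-\frac{t_i}{1-\bar ut_i}=(x_k(i)-t_i)(1+O(\rho))+t_i^2u^\circ_k\,(1+O(\rho)).$$
Together with (18), this proves (13) for
$$\chi(i)=t_i^2u^\circ-\frac1m\sum_{i'<i}V_{i'}.$$
Recruiters precede their recruits, so $t_{p^d(i)}$ is nonincreasing in $d$. Hence $|V_i|\le C\sigma t_i$, which gives the first two bounds in (14).

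For the third bound, expand $u^\circ$ in eigenvectors of $P$ that are orthonormal in $L^2(\pi)$. In $V_i$, a component with eigenvalue $\mu\in[-\lambda,\lambda]$ is multiplied by
$$(1-\mu^2)\sum_{d\ge0}t_{p^d(i)}\,\mu^d.$$
If $\mu\ge0$, this is at most $(1+\mu)t_i$. If $\mu<0$, the series alternates with terms of decreasing size, and the multiplier is at most $t_i$. Thus $\langle V_i,u^\circ\rangle_\pi\le(1+\lambda)t_i\sigma^2$.

Since $m^{-1}\sum_{i'<i}t_{i'}\le t_i^2/2$ and $u^\circ$ has mean zero,
$$\sigma\operatorname{osc}\chi(i)\ \ge\ \langle\chi(i),u^\circ\rangle_\pi\ \ge\ \tfrac12(1-\lambda)\,\sigma^2t_i^2.$$
This proves the third bound, which is trivial if $\sigma=0$. ∎

### Proof of Theorem 1

For bounded $n$ the result is trivial, because $N\ge n$. Let $h$ be a small constant, fixed below. Take $m\le h^2n$ with $n/m$ bounded, for instance $m=\lfloor h^2n\rfloor$. Constants $C'$ may depend on $h$ and on the bound for $n/m$, whereas constants $C$ do not.

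We treat two situations together. The first is that of part (b). The second is that $Z_i=1$ for all $i\le m$, which covers part (a) after recoding.

In the second situation, only the first row of $P$ acts up to step $m$. We use that row as $\pi$ in §2.3.2. The first $m$ classes then evolve as they would along a single chain with transition matrix $\mathbf 1\pi$. Hence (13) and (14) hold with $\lambda=0$ and $G\le3/n$. Lemma 2 is unaffected, since $\pi$ enters it only as a normalization.

*Step 1: two equations.* Work on the event $\xi\le h^2$. There $\rho\le h^2$ and $\sigma+\xi\le Ch^2$. Let $J_0,J_1,J_2$ consist of the indices with $t_i$ in $[0,h)$, $[2h,3h)$ and $[1-h,1)$, respectively. For small $h$, each contains at least $\varepsilon hm/2$ indices with $Z_i=1$.

For $k\ne l$ and $a=1,2$, use the averages of Lemma 2 with $j=1$ to define
$$A_a=\bar y_k^{J_a}-\bar y_k^{J_0},\qquad B_a=(\bar y_l^{J_a}-\bar y_l^{J_0})-A_a.$$
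The function $t/(1-\bar ut)$ has slope at least one. So, by (13) and (14),
$$h/2\le A_1\le C,\qquad 1/2\le A_2\le C,\qquad|B_a|\le C(\sigma+\xi).$$
For every candidate, Lemma 2 gives
$$\big|(g_l-rg_k)A_a+g_lB_a\big|\le C'\Delta\qquad(a=1,2).\tag{19}$$

*Step 2: slopes.* We have the identity
$$g_l-rg_k=\frac{g_l-g_k+g_kg_l(\bar y_k^{J_0}-\bar y_l^{J_0})}{1+g_k\bar y_k^{J_0}}.$$
Combining it with (19) for $a=2$, for all pairs $k,l$, gives
$$\operatorname{osc}g\le C'\Delta+C\gamma(\sigma+\xi).\tag{20}$$

*Step 3: curvature.* Suppose first that $\xi\le h^2\sigma$. By (14), some pair $k,l$ has $|\chi_l(m)-\chi_k(m)|\ge c\sigma$. For this pair, (13) and (14) give
$$|B_1|\le Ch^2\sigma,\qquad|B_2|\ge(c-Ch)\sigma.$$
Fix $h$ so small that these bounds imply $|A_1B_2-A_2B_1|\ge ch\sigma/4$. Eliminating $g_l-rg_k$ from the two inequalities (19) gives $|g_l|\,\sigma\le C'\Delta$.

Now pair this $l$ with any other class $k'$. Inequality (19) with $a=2$ gives $|g_{k'}|\le C'(|g_l|+\Delta)$. Hence $\gamma(\sigma+\xi)\le C'\Delta$.

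If instead $\xi>h^2\sigma$, then $\gamma(\sigma+\xi)\le C'\gamma\xi$. In both cases,
$$\gamma(\sigma+\xi)\le C'(\Delta+\gamma\xi).\tag{21}$$

*Step 4: frequencies.* Let $f'=\nu/|\nu|$. By (11),
$$\frac{f_k}{f'_k}=\frac{|\nu|}N\Big(1-\frac{g_k}{u_k}\Big).$$
These ratios have average one under $f'$, so $|f'-f|$ is at most their oscillation. By (20) and (21),
$$|f'-f|\le C\,\frac{|\nu|}N\Big(\frac{\operatorname{osc}g}\rho+\frac{\gamma\sigma}{\rho^2}\Big)\le C'\,\frac{|\nu|}N\cdot\frac{\Delta+\gamma\xi}{\rho^2}.$$

Take $\nu=\hat\nu$. Using (10) and $\gamma\le C\rho\max(1,N/\hat N)$, we obtain
$$|\hat f-f|\le C'\Big(\frac{\Gamma^2}{\rho^2\sqrt n}+\frac{\Gamma\xi}\rho\Big).$$
This also holds when $\xi>h^2$, since the left side is at most $2$. Take expectations and apply the Cauchy–Schwarz inequality to $\Gamma\xi$. This proves (b). In the second situation $G\le3/n$, so the second term is absorbed by the first. This proves (a). ∎

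### Proof of Theorem 2

For bounded $n$, the assertions follow from $|\hat f-f|\le2$ and (10). Assume therefore that $n$ is large, and take $\tau\le h^2$.

If $\lambda<n/N$, apply the second situation of the preceding proof to the first block. It gives $E|\hat f-f|\le C\Psi_0\le2C\Psi_\lambda$.

Now let $\lambda\ge n/N$. Let $m$ be the total length of the steered blocks, and let $\pi$ again be stationary for $P$. Then $\rho\le\tau\lambda$ and $\gamma\le C\tau$. Constants $C'$ may depend on $\tau$, whereas constants $C$ do not.

For $i\le m$ we have $P_i=P+O(\rho)$ and $y(i)=x(i)+O(\rho)$. Hence, for $i,i'$ in block $j$,
$$\Big|y_k(i')-y_k(i)-(t_{i'}-t_i)\frac{P_{jk}}{\pi_k}\Big|\le C\rho+C'M.$$
The same estimates, summed over the blocks and combined with (8), give $\operatorname{osc}y(i)\le C\lambda+C'M$. The ratio $r$ in Lemma 2 therefore satisfies
$$|r-1|\le C(\operatorname{osc}g+\gamma\lambda)+C'M.$$

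Apply Lemma 2 to the first and last thirds of block $j$. The weighted averages of $t_i$ over these two intervals differ by at least $1/(4K)$. So, for all $j,k,l$,
$$\Big|g_l\frac{P_{jl}}{\pi_l}-g_k\frac{P_{jk}}{\pi_k}\Big|\le C'\Delta+C\gamma\,(\rho+|r-1|)\le C'\Delta+C\tau\,(\gamma\lambda+\operatorname{osc}g).\tag{22}$$

Average (22) over $j$ with weights $\pi_j$. Since $\pi P=\pi$, the right side bounds $|g_l-g_k|$. For small $\tau$, it follows that
$$\operatorname{osc}g\le C'\Delta+C\tau\gamma\lambda.$$
Substituting this into (22) gives
$$|g_l|\,\Big|\frac{P_{jl}}{\pi_l}-\frac{P_{jk}}{\pi_k}\Big|\le C'\Delta+C\tau\gamma\lambda.$$

Choose $l$ with $|g_l|=\gamma$. For each $j$, the ratios $P_{jk}/\pi_k$ have average one under $\pi$. By (8), we can therefore choose $j$ and $k$ so that the second factor on the left is at least $c\lambda$. Fixing $\tau$ small enough, we conclude that $\gamma\le C'\Delta/\lambda$.

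Finally, $|\nu_k-N_k|=\nu_k|g_k|/u_k$. By (10),
$$\frac{|\hat\nu-\vec N|}{N}\le C'\,\frac{\hat N}N\cdot\frac{\Delta(\hat\nu)}{\rho\lambda}\le\frac{C'\,\Gamma^2}{\rho\lambda\sqrt n}.$$
The expectation of the right side is at most $C'\Psi_\lambda$. Both assertions follow, since $|\hat f-f|\le2|\hat\nu-\vec N|/N$. ∎

### Proof of Theorem 3

We use Le Cam's two-point method. Label the classes so that $1\in\mathcal K$. In this proof, $\rho=n/N_*$ and $L=\lfloor N_*/K\rfloor\ge4n$. For $0<\kappa\le1/20$, consider the two size vectors
$$\vec N=(2L,L,\dots,L),\qquad N'_k=\Big\lceil\Big(\frac1{N_k}-\frac\kappa L\Big)^{-1}\Big\rceil.$$
Give both populations the initial matrix
$$P_{jk}=\lambda\,1\{j=k\}+\frac{1-\lambda}K,$$
by taking $w_{jk}=P_{jk}/N_k$ and $w'_{jk}=P_{jk}/N'_k$. For large $n$, both parameters lie in $\Theta(N_*,\lambda)$.

In each population, classes $2,\dots,K$ have equal sizes. The ratio of the first size to the second is $2$ in one population, and $2(1-\kappa)/(1-2\kappa)+O(1/L)$ in the other. Hence
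$$|H-H'|\ge c\kappa-C/L.$$

A design selects recruiters by the same rule under both parameters, so this selection contributes nothing to the Kullback–Leibler divergence. Given the past and the recruiter, the second law of $X_i$ is obtained from the first by reweighting class $k$ by
$$\frac{s'_k(i)}{s_k(i)}=1+\Big(\frac\kappa L+O(L^{-2})\Big)\frac{n_k(i)}{s_k(i)}\ \ge1.$$
By Hoeffding's lemma, the divergence at this step is at most $\frac18(\operatorname{osc}_k\log(s'_k/s_k))^2$. Since $s_k(i)\ge3/4$ and $n^3/L^4\le1/n$, the chain rule gives
$$\mathrm{KL}\le\frac{C\kappa^2}{L^2}\sum_{i\le n}E\Big(\operatorname{osc}_k\frac{n_k(i)}{s_k(i)}\Big)^2+\frac Cn.\tag{23}$$
Expectations are under the first parameter.

*(a)* Under any design, $P_i(j,k)=1/K+O(\lambda+\rho)$. The oscillation in (23) is therefore at most $Cn(\lambda+\rho+M)$, and
$$\mathrm{KL}\le C\big\{n\kappa^2\rho^2(\lambda+\rho)^2+\kappa^2+1/n\big\}.$$
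Take $\kappa=c\min\{1,\Psi_\lambda(n,N_*)\}$ with a small constant $c$.

*(b)* For a fixed forest, use (15) and (16) with $m=n$. Neither requires $m/n$ to be small. Here $\pi$ is uniform and $|\delta_i|\le C\rho$. The oscillation is therefore at most $Cn(\rho+\mathcal S_0(1))$, and
$$\mathrm{KL}\le C\big\{n\kappa^2\rho^2(\sqrt G+\rho)^2+1/n\big\}.$$
Take $\kappa=c\min\{1,\Psi_{\sqrt G}(n,N_*)\}$.

*(c)* Put $Y_i=n_1(i)/s_1(i)-n_2(i)/s_2(i)$. This is a function of the data and of the fixed number $L$. Let class $2$ recruit when $Y_i>0$, and let class $1$ recruit otherwise.

The increments of $Y$ are $\pm1+O(\rho)$. Their conditional mean is $-\lambda+O(\rho)$ when $Y_i>0$, and $\lambda+O(\rho)$ otherwise. If $\lambda\ge C\rho$, it follows that $EY_{i+1}^2\le EY_i^2+C$, and so $EY_i^2\le Cn$. Then (23) gives $\mathrm{KL}\le C(\kappa^2+1/n)$. Take $\kappa$ to be a small constant.

In all three cases $\mathrm{KL}\le1/2$ for large $n$. By Pinsker's inequality the total variation distance is at most $1/2$, and so $\mathcal R\ge|H-H'|/4$. In each case $\kappa\ge c/\sqrt n$, which dominates $C/L$ for large $n$. Thus $\mathcal R\ge c\kappa$. ∎

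### Proof of Theorem 4

We use the threshold construction of Sellke (1983). Give each person $v$ an independent exponential threshold of rate $\theta_v$. While class $j$ recruits, increase a pressure $\Lambda_k$ on each class $k$ at speed $w_{jk}$. A person is recruited when the pressure on their class reaches their threshold. By lack of memory, this generates (M3′).

*Step 1: reduction to identifiability.* Let $\mu_k$ place mass $1/n$ at $\theta_v$ for each person $v$ in class $k$. Its total mass $\|\mu_k\|=N_k/n$ lies in $[\varepsilon,1/\varepsilon]$. Put
$$F_k(s)=\int(1-e^{-\theta s})\,\mu_k(d\theta).$$
Let $\mathcal P$ be the set of all $(w,\mu_1,\dots,\mu_K)$ with $w_{jk}\in[\varepsilon,1]$ and with each $\mu_k$ a measure on $[1,R]$ of mass in $[\varepsilon,1/\varepsilon]$. This set is compact under weak convergence.

Each point of $\mathcal P$ defines a path $(F_k(\Lambda_k(t)))_k$ for $0\le t\le\tau$. Here $\Lambda(0)=0$. On the interval $[(j-1)\tau/K,\,j\tau/K]$, the vector $\Lambda$ moves in direction $w_{j\cdot}$, at the speed that keeps $\sum_kF_k(\Lambda_k(t))=t$.

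Wherever $F_k\le3\varepsilon/4$, we have $\varepsilon/4\le F_k'\le R/\varepsilon$. Since $\tau\le\varepsilon/2$, induction over the blocks shows that small uniform perturbations of the $F_k$ and of $w$ cause small uniform perturbations of the path. In particular, the path depends continuously on the parameter.

The number of class-$k$ thresholds below $s$, divided by $n$, has mean $F_k(s)$ and variance at most $1/(\varepsilon n)$. By Chebyshev's inequality and monotonicity, its supremum distance from $F_k$ tends to zero in probability, uniformly over $\mathcal U_n(R)$. By the same perturbation argument, so does the distance between the observed path $(n_k(\lfloor tn\rfloor+1)/n)_k$ and the path of the true parameter.

Estimate the parameter by a point whose path is closest to the observed one. By compactness, this gives a uniformly consistent estimate of every continuous functional that the path determines. The same holds on any closed subset of $\mathcal P$. It remains to compare two parameters, $(w,\mu)$ and $(\tilde w,\tilde\mu)$, that have the same path.

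*Step 2: continuation of the arcs.* Continue the $j$th arc of the path by letting class $j$ recruit forever. Parametrize it by the sum $t$ of its coordinates, and put $T=\sum_k\|\mu_k\|$. The continued arc is real-analytic for $t<T$, and each coordinate has positive derivative. As $t\uparrow T$, it tends to $(\|\mu_k\|)_k$.

By the identity theorem, corresponding arcs of the two parameters agree for $t<\min(T,\tilde T)$. If $T=\tilde T$, the class sizes coincide. We may therefore suppose that $T<\tilde T$. Then every continued arc of the second parameter passes through the point $(\|\mu_k\|)_k$, and is analytic there.

*Step 3: proof of (c).* Each $\tilde F_k$ is injective. Hence the $K$ rays traced by the continued pressures $\tilde\Lambda$ share a common point, which is reached at $t=T$. Rays $j$ and $j+1$ also share the point $\tilde\Lambda(j\tau/K)$. These two points differ, because $\tau<T$.

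Consecutive rays are therefore parallel, and all rows of $\tilde w$ are proportional. This is impossible on the closed subset of $\mathcal P$ specified in (c). On that subset the path thus determines every $\|\mu_k\|$.

*Step 4: proof of (a).* Along the first arc, the remaining mass of class $k$ is
$$S_k(s)=\int e^{-w_{1k}\theta s}\,\mu_k(d\theta).$$
This is the Laplace transform of a positive measure. If $\beta_k>0$ is the smallest point of its support, then the support lies in $[\beta_k,R\beta_k]$.

The arc of the second parameter is analytic at $t=T$, with positive derivatives. Consequently there are constants $b_k>0$ such that, as $s\to\infty$,
$$S_k(s)=b_kS_1(s)+O\big(S_1(s)^2\big).$$
In this step the implied constants may depend on the two parameters. Since $-s^{-1}\log S_k(s)\to\beta_k$, all the $\beta_k$ have a common value $\beta$. Thus $S_k-b_kS_1$ is $O(e^{-2\beta s})$, and it is the Laplace transform of a signed measure $\omega$ on $[\beta,R\beta]$.

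We show that this transform vanishes when $R<2$. The function
$$\Phi(z)=\int\frac{\omega(d\theta)}{\theta-z}$$
is analytic outside $[\beta,R\beta]$ and tends to zero at infinity. For $\operatorname{Re}z<\beta$, it equals
$$\int_0^\infty e^{zs}\big(S_k(s)-b_kS_1(s)\big)\,ds.$$
This integral is analytic throughout the half-plane $\operatorname{Re}z<2\beta$, which contains $[\beta,R\beta]$. Hence $\Phi$ extends to an entire function, and Liouville's theorem gives $\Phi=0$. By uniqueness of Laplace transforms, $S_k(s)=b_kS_1(s)$ for all $s\ge0$.

The first arc is therefore a straight segment from the origin. By analyticity, so is the whole first arc of the second parameter. The vectors $(\|\mu_k\|)_k$ and $(\|\tilde\mu_k\|)_k$ lie on the same ray, and their class frequencies agree.

If the rows of $w$ are proportional, the law of $(X_i)$ does not depend on who recruits. The estimator uses only $(X_i)$, so steering is then unnecessary.

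*Step 5: proof of (b).* Take $w_{jk}=1$. Consider two random populations whose group sizes are independent Poisson variables with the following means.

| Population | Uninfected, $\theta=1$ | Infected, $\theta=1$ | Infected, $\theta=2$ |
|---|---|---|---|
| I | $n/2$ | $n/2$ | $n/4$ |
| II | $n$ | $0$ | $n$ |

Assign each person uniformly and independently to one of the classes with their disease status. With probability tending to one, both populations lie in $\mathcal U_n(R)$. Their prevalences converge in probability to $3/5$ and $1/2$, respectively.

In each population, the thresholds of the uninfected and of the infected form independent Poisson processes. Their cumulative intensities, divided by $n$, are
$$\text{I:}\ \ \Big(\tfrac12(1-e^{-s}),\ \ \tfrac12(1-e^{-s})+\tfrac14(1-e^{-2s})\Big),\qquad\text{II:}\ \ \big(1-e^{-s'},\ \ 1-e^{-2s'}\big).$$
These pairs coincide under the increasing change of time $e^{-s'}=(1+e^{-s})/2$.

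We can therefore couple the populations so that the entire class sequence of I is an initial segment of that of II. Population I has at least $n$ members with probability tending to one. On that event, any design, run with the same auxiliary randomness, produces identical data in the two populations.

We may assume that $\tilde H\in[0,1]$. Its two expected errors then sum to at least $3/5-1/2-o(1)$. One of them is at least $1/20-o(1)$, which proves (b). ∎
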